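# Element-wise AEGD Accelerates Without Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence rates of adaptive gradient descent with energy (AEGD) are those of plain gradient descent. We show that its element-wise form is faster. Call an objective aligned if no partial derivative pushes its coordinate away from the minimizer; separable convex functions are examples. On smooth convex aligned objectives, the best of the first $K$ iterates has error $O(1/K^2)$, down to a level set by the shift $c$, and our bound is sharp up to an absolute constant. On diagonal quadratics, the area under the square root of the loss is fixed within a factor of two by the initial distance, energy and step size, whatever the spectrum. Acceleration survives coupling: on strictly diagonally dominant quadratics, suitably tuned AEGD attains $O(1/K^{1+\delta})$, with $\delta>0$ independent of the condition number. We also give $\Omega(1/K)$ lower bounds for global AEGD, for AdaGrad, and for element-wise AEGD after a rotation. The upper bounds rest on a second exact energy law for the scheme.

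## 1. Introduction

We consider the problem $\min_{\theta\in\mathbb R^n}f(\theta)$ for a smooth function with a minimizer $\theta^*$. For convex $f$, gradient descent (GD) with a constant step has worst-case error of order $1/K$ after $K$ steps. Momentum improves this to $1/K^2$ [6].

Liu and Tian [1] introduced a different modification of GD. With $g=\sqrt{f+c}$ and $v_k=\nabla g(\theta_k)$, their element-wise AEGD reads

$$
r_{k+1,i}=\frac{r_{k,i}}{1+2\eta v_{k,i}^2},\qquad 
\theta_{k+1,i}=\theta_{k,i}-2\eta\, r_{k+1,i}v_{k,i},\qquad i\in[n]. \tag{1.1}
$$

All energies start from a common value $r_0$, by default $g(\theta_0)$. Global AEGD keeps a single energy and uses $\|v_k\|^2$ in its update.

In [1], scheme (1.1) outruns even the heavy-ball method on an ill-conditioned diagonal quadratic. Yet the rate proved there for convex objectives is $O(1/K)$. This suggests the question:

*Does AEGD only stabilize gradient descent, or does the energy also improve its order of convergence?*

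We show that the order improves when the coordinates suit the objective. The effective step in coordinate $i$ is $\eta r_{k+1,i}/g(\theta_k)$. Earlier analyses keep the energy away from zero by taking $c$ large or $\eta$ small. We take $\min f+c$ small and allow energies to vanish. Informally, stiff coordinates oscillate and lose energy, while flat coordinates keep theirs. The steps of the flat coordinates then grow like the inverse square root of the error.

### 1.1. Main Contributions

To our knowledge, these are the first rates for AEGD of a better order than those of GD.

- On aligned objectives, (1.1) has rate $O(1/K^2)$ (Theorem 3.1). The bound and its step size condition are sharp (Theorem 3.3).
- On diagonal quadratics, $\sum_k\sqrt{f(\theta_k)-\min f}$ obeys a two-sided estimate free of the spectrum (Theorem 3.2).
- On strictly diagonally dominant quadratics, the exponent exceeds $1$ (Theorem 3.4). It tends to $2$ as the coupling vanishes (Theorem 3.5).
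- The bound for aligned objectives holds along every sample path of stochastic AEGD (Theorem 4.1).
- Global AEGD and AdaGrad do not share this guarantee, and a rotation can destroy it (Section 5).

### 1.2. Further Related Work

The closest results are the $O(1/K)$ convex rates in [1] and, for preconditioned AEGD, in [2]. Feng and Liu [3] treat more general energies and obtain GD-type rates under a Kurdyka–Łojasiewicz condition when $c$ is large. A relaxed element-wise scheme is analyzed in [4], and momentum is added in [5].

With frozen energies, AEGD is preconditioned GD on a square root. Arora, Li and Panigrahi [7] described the oscillation of GD on $\sqrt f$, and our inequality (A.1) is a version of their invariant-set estimate. On a one-dimensional quadratic with $\min f+c=0$, AEGD reduces to the subgradient method with geometric steps of Shor and Goffin [8].

Designed step schedules also accelerate GD without momentum. Examples are Chebyshev steps for quadratics [9] and silver steps, with rate about $K^{-1.27}$, for smooth convex functions [10]. Among diagonal methods, AdaGrad [11] is analyzed through a weighted distance like the first term of our potential. Adam has been studied on diagonal and diagonally dominant quadratics in [12].

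Our classes of objectives admit linearly convergent special-purpose methods, namely coordinate-wise bisection and Jacobi iteration. The results below concern what the general-purpose scheme (1.1) achieves, and make no claim about oracle complexity.

### 1.3. Organization

Section 2 derives the second energy law. Section 3 contains the convergence rates, and Section 4 treats the stochastic scheme. Section 5 analyzes test problems, and Section 6 concludes. Longer proofs are in Appendix A.

### 1.4. Notation

Only $f+c$ enters (1.1), so we normalize $f(\theta^*)=\min f=0$ and take $c\ge0$. Choosing $c$ small therefore presumes that the optimal value is known to that accuracy, as in interpolation problems.

We write $x_k=\theta_k-\theta^*$, $f_k=f(\theta_k)$ and $g_k=g(\theta_k)$. If $g_k=0$, we set $v_k=0$ and $f_k/g_k=0$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\odot$ is the element-wise product. For matrices, $|B|$ and $\le$ are entrywise, while $\preceq$ is the semidefinite order.

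## 2. AEGD and a Second Energy Law

The stability theorem of [1] is the identity

$$
r_{k+1,i}^2=r_{k,i}^2-(r_{k+1,i}-r_{k,i})^2-\eta^{-1}(\theta_{k+1,i}-\theta_{k,i})^2. \tag{2.1}
$$

It does not involve the minimizer. We complement it with a law for

$$
V_k=\sum_{i=1}^n\Big(\frac{x_{k,i}^2}{2\eta r_{k,i}}+r_{k,i}\Big),\qquad 
V_0=\frac{\|x_0\|^2}{2\eta r_0}+nr_0 .
$$

**Lemma 2.1.** (Second energy law) *Let $z_{k,i}=x_{k,i}/r_{k,i}$. For any $\eta>0$ and any vectors $v_k$, the update (1.1) satisfies*

$$
V_{k+1}-V_k=-2\langle v_k,x_k\rangle+\sum_{i=1}^n\frac{(v_{k,i}x_{k,i})^2}{r_{k,i}}, \tag{2.2}
$$

$$
z_{k+1,i}=z_{k,i}-2\eta v_{k,i}(1-v_{k,i}z_{k,i}). \tag{2.3}
$$

*Proof.* Drop the indices and mark updated values by $+$. We have $1/r_+=(1+2\eta v^2)/r$ and $2\eta r_+v^2=r-r_+$. Hence

$$
\frac{x_+^2}{2\eta r_+}=\frac{x^2}{2\eta r_+}-2vx+2\eta r_+v^2
=\frac{x^2}{2\eta r}+\frac{v^2x^2}{r}-2vx+r-r_+ .
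$$

Summing over coordinates gives (2.2). Dividing $x_+=x-2\eta r_+v$ by $r_+$ gives (2.3). ∎

The last term in (2.2) is the price of losing energy. All our upper bounds come from showing that it is at most $\langle v_k,x_k\rangle$.

## 3. Theoretical Results

### 3.1. Acceleration for aligned objectives

We use three conditions, which are needed only at the iterates:

- **(A1)** $(\theta_i-\theta_i^*)\,\partial_if(\theta)\ge0$ for all $i$. We then call $f$ *aligned*.
- **(A2)** $\langle\nabla f(\theta),\theta-\theta^*\rangle\ge f(\theta)$.
- **(A3)** $(\partial_if(\theta))^2\le2L_if(\theta)$ for all $i$.

Convexity implies (A2). Condition (A3) holds if $\partial_if$ is $L_i$-Lipschitz in $\theta_i$. Condition (A1) holds for separable convex functions. It also holds for convex functions that are even in each $\theta_i-\theta_i^*$, such as squared weighted $\ell_p$ norms.

**Theorem 3.1.** (Accelerated rate) *Assume (A1)–(A3) and*

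$$
\eta L_i\le1,\qquad L_ix_{0,i}^2\le2r_0^2,\qquad i\in[n]. \tag{3.1}
$$

*Then*

$$
\sum_{k=0}^\infty\frac{f_k}{\sqrt{f_k+c}}\le2V_0,\qquad 
\min_{k<K}f_k\le\max\Big\{c,\ \frac{8V_0^2}{K^2}\Big\}\quad\text{for all }K\ge1. \tag{3.2}
$$

*For every $\varepsilon>0$ with $\varepsilon\ge c$, at most $V_0\sqrt{8/\varepsilon}$ iterates in the entire run have $f_k\ge\varepsilon$.*

*Proof.* Put $G_i=\sqrt{L_i/2}$. By (A3), $|v_{k,i}|\le G_i$. We claim that

$$
G_i|z_{k,i}|\le1\qquad\text{for all }k,i. \tag{3.3}
$$

For $k=0$ this is (3.1). Suppose it holds at step $k$, and drop the indices. By (A1) and symmetry we may assume $z,v\ge0$. Then $0\le vz\le1$, so (2.3) gives $-2\eta G\le z_+\le z$. Since $2\eta G^2\le1$, the claim follows.

Thus $0\le v_{k,i}x_{k,i}\le r_{k,i}$. From (2.2) and (A2),

$$
V_{k+1}-V_k\le-\langle v_k,x_k\rangle\le-\frac{f_k}{2g_k}. \tag{3.4}
$$

Summation gives the first bound. The other two follow because $f_k/g_k\ge\sqrt{f_k/2}$ whenever $f_k\ge c$. ∎

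*Remark.* We record three consequences.

1. Let $f$ be convex, aligned and $L$-smooth, with $\|x_0\|_\infty\le D$. Taking $\eta=1/L$ and $r_0=D\sqrt{L/2}$ gives $V_0\le2nr_0$, so
$$
\min_{k<K}f_k\le\max\{c,\ 16n^2LD^2/K^2\}.
$$
2. We have $r_0-r_{K,i}\le r_0\min\{1,K\eta L_i\}$. In the second bound of (3.2), the factor $n$ in $V_0$ may therefore be replaced by $\sum_i\min\{1,K\eta L_i\}$.
3. Suppose also that $f\ge\frac\mu2\|\theta-\theta^*\|^2$, and let $\kappa=L/\mu$. Take $\eta=1/L$, $r_0=\sqrt{\kappa f_0}$ and $c\le f_0/4$. Then $V_0\le(n+1)r_0$, and the error falls to $f_0/4$ within $\lceil6(n+1)\sqrt\kappa\rceil$ steps. The standard restart argument gives $O(n\sqrt\kappa\log(1/\varepsilon))$ steps for relative accuracy $\varepsilon$.

### 3.2. An area law and sharpness

For a diagonal quadratic, the default energy always satisfies the second condition in (3.1). The estimate then becomes two-sided.

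**Theorem 3.2.** (Area law) *Let $f=\frac12\sum_i\lambda_i(\theta_i-\theta_i^*)^2$ with $0<\lambda_i\le1/\eta$. Let $c=0$ and $r_0\ge\sqrt{f_0}$. If no $x_{k,i}$ is exactly zero, then*

$$
\tfrac12V_0\le\sum_{k=0}^\infty\sqrt{f_k}\le V_0 .
$$

*The upper bound holds without this proviso.*

*Proof.* Here $\langle v_k,x_k\rangle=g_k=\sqrt{f_k}$, so the first inequality in (3.4) gives the upper bound. In particular, $g_k\to0$ and $x_k\to0$.

We have $x_{k+1,i}=(1-\eta\lambda_ir_{k+1,i}/g_k)x_{k,i}$. If $r_{k,i}$ had a positive limit, this multiplier would tend to $-\infty$. That is impossible for a nonzero sequence tending to zero. Hence $r_{k,i}\to0$, and (3.3) gives $V_k\to0$. By (2.2), $V_k-V_{k+1}\le2g_k$, and summation gives the lower bound. ∎

**Theorem 3.3.** (Sharpness) *Let $c=0$.*

*(i) Fix $n,\eta,r_0,R$ and $L\le1/\eta$. For every sufficiently large $K$, there are a quadratic $\frac\lambda2\|\theta\|^2$ with $\lambda\le L$ and a point $\|\theta_0\|\le R$ satisfying the hypotheses of Theorem 3.1, such that*

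$$
\min_{k<K}f_k\ge\frac1{169K^2}\Big(\frac{R^2}{2\eta r_0}+nr_0\Big)^2 .
$$

*(ii) Let $\eta L>1$, $n=1$ and $f=L\theta^2/2$. For every $r_0$ and every sufficiently small $\theta_0\ne0$, we have $\inf_kf_k>0$.*

The proof is in Appendix A.1.

### 3.3. Convergence rates for coupled quadratics

A quadratic with a non-diagonal Hessian is never aligned. An oscillating coordinate can then drain the energy of its neighbors, and the proof of (3.3) fails. We show that diagonal dominance limits this loss.

In this subsection $f=\frac12\langle A(\theta-\theta^*),\theta-\theta^*\rangle$, with $0\prec A\preceq LI$ and $\|x_0\|\le R$. Write

$$
A=(I+B)\Lambda,\qquad\Lambda=\operatorname{diag}(A_{11},\dots,A_{nn}).
$$

Thus $B_{ii}=0$ and $B_{ij}=A_{ij}/A_{jj}$ for $i\ne j$. No lower bound on the diagonal is assumed, so the condition number is unrestricted.

**Theorem 3.4.** (Diagonally dominant Hessians) *Suppose that $|B|$ has spectral radius less than $1$, and that the row sums of*

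$$
N=(I+|B|)(I-|B|)^{-1}
$$

*are at most $\nu$. Let $0<\delta<1/(1+\nu^2)$. There is $C=C(\nu,\delta)$ such that, for $K\ge Cn^C$, the parameters*

$$
c=LR^2K^{-1-\delta},\qquad \eta=\frac{nK^{\delta-1}}L,\qquad r_0=\frac{K\sqrt c}{n}
$$

*give*

$$
\min_{k<K}f_k\le\frac{3LR^2}{K^{1+\delta}} .
$$

*Remark.* The spectral radius condition is known as walk-summability [14]. It holds in each of the following cases, where $\beta<1$.

1. If $\sum_{j\ne i}|A_{ij}|/A_{jj}\le\beta$ for all $i$, we may take $\nu=(1+\beta)/(1-\beta)$. Every $\delta<(1-\beta)^2/(2+2\beta^2)$ is then allowed, in every dimension.
2. If $\sum_{j\ne i}|A_{ij}|\le\beta A_{ii}$ for all $i$, the column sums of $|B|$ are at most $\beta$. We may then take $\nu=n(1+\beta)/(1-\beta)$.

For weak coupling, a different argument recovers almost the full exponent.

**Theorem 3.5.** (Weak coupling) *Suppose $|A_{ij}|\le\frac\beta n\min\{A_{ii},A_{jj}\}$ for $i\ne j$, with $\beta\le1/10$. For $K\ge2$, put $\Gamma=4K^{5\beta}$ and*

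$$
\eta=\frac1{\Gamma L},\qquad r_0=\Gamma R\sqrt{L/2},\qquad \sqrt c=\frac{(n+1)r_0}K .
$$

*Then*

$$
\min_{k<K}f_k\le\frac{16(n+1)^2LR^2}{K^{2-10\beta}} .
$$

These two theorems are proved in Appendices A.2 and A.3.

## 4. Stochastic AEGD

The stochastic scheme of [1] is (1.1) with

$$
v_k=\frac{\nabla f_{\xi_k}(\theta_k)}{2\sqrt{f_{\xi_k}(\theta_k)+c}},
$$

where $f_{\xi_k}$ is the loss sampled at step $k$.

**Theorem 4.1.** (Pathwise bound) *Suppose each $f_\xi$ is nonnegative, vanishes at the same point $\theta^*$, and satisfies (A1)–(A3). Under (3.1), every sequence $(\xi_k)$ satisfies*

$$
\sum_{k=0}^\infty\frac{f_{\xi_k}(\theta_k)}{\sqrt{f_{\xi_k}(\theta_k)+c}}\le2V_0 .
$$

*Proof.* Lemma 2.1 holds for arbitrary $v_k$. The derivation of (3.3) and (3.4) uses the objective only at the current step, so it applies with $f_{\xi_k}$ in place of $f$. ∎

For $c=0$, the square roots of the observed losses are summable even under adversarial sampling. Consistent least squares with one-hot features is an example, for any minibatch size and any feature frequencies.

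## 5. Performance Testing Problems

The comparisons in this section are analytical.

### 5.1. The quadratic benchmark

The test problem in [1] is

$$
f=\sum_{i=1}^{50}\theta_{2i-1}^2+10^{-2}\sum_{i=1}^{50}\theta_{2i}^2,\qquad\theta_0=(1,\dots,1),\qquad c=1 .
$$

By symmetry, the odd coordinates remain equal, as do the even ones. Along the iterates, (A3) therefore holds with $L_i=1/25$ for odd $i$ and $L_i=1/2500$ for even $i$. Theorem 3.1 proves convergence for every $\eta\le25$.

The threshold measured in [1] is about $26.51$. The sufficient condition in [1, Section 3.4] requires $\eta<4\times10^{-4}$.

### 5.2. Global AEGD, rotations and AdaGrad

The next example shows that both the separate energies and the choice of coordinates matter. Let $q\approx1.3146$ be the positive root of $q^2(1+q)=4$, and put $\lambda=2(q-1)<1$.

**Theorem 5.1.** *There is an absolute constant $a>0$ with the following property. For $K\ge1$, put $\mu=a/K$ and*

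$$
f(\theta)=\lambda\Big(\frac{\theta_1+\theta_2}2\Big)^2+\mu\Big(\frac{\theta_1-\theta_2}2\Big)^2,\qquad\theta_0=(2,0).
$$

*Take $\eta=1$, $0\le c\le\mu$, and the default energy.*

*(i) Element-wise AEGD, run in an orthonormal eigenbasis, has $\min_{k<K}f_k\le\max\{c,200/K^2\}$.*

*(ii) Global AEGD, run in any orthonormal basis, has $\min_{k\le K}f_k\ge a/(4K)$.*

*(iii) Element-wise AEGD, run in the coordinates $(\theta_1,\theta_2)$, has $\min_{k\le K}f_k\ge a/(4K)$.*

Every differentiable convex function of one variable is aligned. For $L=1$ and $|x_0|\le1$, AEGD with $\eta=1$ and $r_0=1/\sqrt2$ thus reaches error $\max\{c,16/K^2\}$. AdaGrad has no such guarantee.

**Proposition 5.2.** *For every $K\ge1$ and $\gamma>0$, there are a convex $1$-smooth $f:\mathbb R\to\mathbb R$ with $f(0)=\min f=0$ and a point $|\theta_0|\le1$ such that the iteration*

$$
\theta_{k+1}=\theta_k-t_kf'(\theta_k),\qquad t_k=\gamma\Big(\sum_{j\le k}f'(\theta_j)^2\Big)^{-1/2},
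$$

*has $\min_{k\le K}f_k\ge1/(2000K)$.*

Both proofs are in Appendix A.4.

## 6. Conclusions

The element-wise energy changes the order of convergence of AEGD. On aligned objectives the worst-case rate is exactly $1/K^2$, and a polynomial gain over GD persists on strictly diagonally dominant quadratics.

Our rates concern the best iterate and stop at the level $c$. For coupled problems the parameters depend on the horizon, and we have not determined the optimal exponent. Whether the gain extends to non-quadratic objectives with diagonally dominant Hessians is also left open.

## Appendix A. Technical Proofs

### A.1. Proof of Theorem 3.3

Let $f=\frac\lambda2\|\theta\|^2$.

(i) We give one example for each term. First take $\theta_0=Re_1$ and $\sqrt{\lambda/2}=R/(4\eta r_0K)$. Each step has length at most $2\eta r_0\sqrt{\lambda/2}=R/(2K)$. For $k\le K$, therefore, $\|\theta_k\|\ge R/2$ and

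$$
g_k\ge\frac1{4K}\cdot\frac{R^2}{2\eta r_0}.
$$

Next suppose all coordinates of $\theta_0$ are equal. They remain equal and share one energy $r_k$. While $\theta_k\ne0$, we have $v_{k,i}^2=\lambda/(2n)$. With $p=1+\eta\lambda/n$ and $\zeta_k=g_k/(nr_k)$, the scheme becomes

$$
r_{k+1}=r_k/p,\qquad\zeta_{k+1}=|p\zeta_k-(p-1)| .
$$

Choose $\lambda=n/(\eta K)$, so that $p=1+1/K$. Start at the fixed point $\zeta_0=(p-1)/(p+1)=1/(2K+1)$. For $k\le K$,

$$
g_k=\frac{nr_0p^{-k}}{2K+1}\ge\frac{nr_0}{9K}.
$$

In this example $\|\theta_0\|^2=2g_0^2/\lambda\to0$ as $K\to\infty$. In both examples $\lambda\to0$, so all the requirements hold for large $K$ with $L_i=\lambda$. The claim follows from $\max\{s/4,t/9\}\ge(s+t)/13$.

(ii) Now $n=1$ and $p=1+\eta L>2$. If $0<\zeta_0<(p-2)/p$, then $\zeta_1>1$. From then on $\zeta_{k+1}-1=p(\zeta_k-1)$, so $g_k-r_k$ is a positive constant for $k\ge1$. ∎

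### A.2. Proof of Theorem 3.4

We split the gradient with a matrix exponential. The slow part drains little energy because it obeys a descent inequality. The fast part is controlled by the coordinates whose energy is still large, through the following lemma.

**Lemma A.1.** *For every diagonal $S\ge0$, we have $|I-e^{-(I+B)S}|\le N(I-e^{-S})$.*

*Proof.* Let $U(t)=e^{-t(I+B)S}$ and $X=\int_0^1S|U(t)|\,dt$. Duhamel's formula gives

$$
U(t)=e^{-tS}-\int_0^te^{-(t-s)S}BSU(s)\,ds .
$$

Take absolute values, multiply by $S$ on the left, and integrate. Since $\int_s^1Se^{-(t-s)S}dt\le I$, we obtain $X\le I-e^{-S}+|B|X$. Hence $X\le(I-|B|)^{-1}(I-e^{-S})$. Finally, $I-U(1)=\int_0^1(I+B)SU(t)\,dt$, so $|I-U(1)|\le(I+|B|)X$. ∎

**Setup.** Fix $\alpha$ with $\nu^2\delta<\alpha<1-\delta$, and put

$$
\sigma=\sqrt c,\qquad T=K^\delta,\qquad\omega=n^2K^{\alpha+\delta-1}\log K .
$$

By choosing $C$ large, we may assume that $K$ is as large, and $\omega$ as small, as we wish in terms of $\nu$ and $\delta$. The parameters satisfy

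$$
\eta L\le\omega K^{-\alpha},\qquad \eta Lr_0=T\sigma,\qquad g_0\le\sqrt\omega\,r_0,\qquad V_0\le\tfrac32K\sigma .
$$

Let $y_k=A^{1/2}x_k/\sqrt2$, $D_k=\operatorname{diag}(r_{k,1},\dots,r_{k,n})$ and $M_k=\eta A^{1/2}D_kA^{1/2}$. Then $0\preceq M_k\preceq T\sigma I$, and

$$
g_k^2=\sigma^2+\|y_k\|^2,\qquad v_k=\frac{A^{1/2}y_k}{\sqrt2\,g_k},\qquad y_{k+1}=\Big(I-\frac{M_{k+1}}{g_k}\Big)y_k .
$$

It follows that $2\eta\|v_k\|^2\le\eta L\le1$ and

$$
g_{k+1}\le\max\{g_k,\ T\sigma-g_k\}. \tag{A.1}
$$

**Step 1: the initial descent.** Let $k_0$ be the first index with $g_{k_0}\le T\sigma$, or $k_0=K$ if there is none before $K$. For $k<k_0$ we have $M_{k+1}\preceq g_kI$, so

$$
g_{k+1}-g_k\le\frac{f_{k+1}-f_k}{2g_k}\le-\frac{\langle M_{k+1}y_k,y_k\rangle}{2g_k^2}=-\frac12\sum_i(r_{k,i}-r_{k+1,i}).
$$

Thus $r_{k,i}\ge r_0-2g_0\ge r_0/2$ for $k\le k_0$. By (A.1), $g_k\le T\sigma$ for $k_0\le k<K$.

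Define $\ell_i(m)=\sum_{k_0\le k<m}2\eta v_{k,i}^2$. In Steps 2 and 3 we prove by induction that

$$
\ell_i(m)\le\alpha\log K\qquad(i\in[n],\ k_0\le m\le K). \tag{A.2}
$$

The case $m=k_0$ is trivial. Assume (A.2) at $m-1$. Then $\ell_i(m)\le\alpha\log K+1$, and so

$$
r_{k,i}\ge\underline r:=\frac{r_0}{2e}K^{-\alpha}\qquad(k\le m).
$$

In the next two steps, sums over $k$ run over $k_0\le k<m$.

**Step 2: the slow part.** Put $\tau=(\log K)/\sigma$ and $P_k=e^{-\tau M_k}$. Define

$$
\tilde v_k=\frac{A^{1/2}P_{k+1}y_k}{\sqrt2\,g_k}=e^{-\tau\eta AD_{k+1}}v_k,
$$

$$
\Phi_k=\sqrt{\sigma^2+\|P_ky_k\|^2},\qquad\tilde\Phi_k=\sqrt{\sigma^2+\|P_{k+1}y_k\|^2}.
$$

Both $\Phi_k$ and $\tilde\Phi_k$ lie in $[\sigma,g_k]$.

Let $\Delta=M_k-M_{k+1}$ and $b_k=2\eta\|v_k\|^2$. Then $0\preceq\Delta\preceq b_kM_{k+1}\preceq b_kM_k$. For $M\in\{M_k,M_{k+1}\}$, this gives $\|\Delta^{1/2}e^{-tM}\|^2\le b_k/(2et)$. Hence

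$$
\|P_{k+1}-P_k\|=\Big\|\int_0^\tau e^{-(\tau-t)M_{k+1}}\Delta\, e^{-tM_k}dt\Big\|\le\frac{b_k}{2e}\int_0^\tau\frac{dt}{\sqrt{t(\tau-t)}}\le b_k ,
$$

and therefore

$$
\tilde\Phi_k-\Phi_k\le T\sigma b_k. \tag{A.3}
$$

Now expand $y_k$ in the eigenspaces of $M_{k+1}$. For an eigenvalue $s\le g_k$, we have $(1-s/g_k)^2\le1-s/g_k$. For $s>g_k$, the same bound holds with an added term $s^2/g_k^2$. In that case $s>\sigma\ge1/\tau$, so $s^2e^{-2\tau s}\le\sigma^2K^{-2}$. Since $\|y_k\|\le g_k$, we get

$$
\Phi_{k+1}^2-\tilde\Phi_k^2\le-2\eta g_k\langle D_{k+1}\tilde v_k,\tilde v_k\rangle+\sigma^2K^{-2}.
$$

By concavity of the square root and $\sigma\le\tilde\Phi_k\le g_k$,

$$
\Phi_{k+1}-\tilde\Phi_k\le-\eta\,\underline r\,\|\tilde v_k\|^2+\sigma K^{-2}.
$$

Add (A.3) and sum over $k$, using $\Phi_{k_0}\le T\sigma$. This yields

$$
\sum_k2\eta\|\tilde v_k\|^2\le\frac{2T\sigma}{\underline r}\Big(2+\sum_i\ell_i(m)\Big)\le16e\,\omega\le1. \tag{A.4}
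$$

**Step 3: the fast part.** Apply Lemma A.1 with $S=\tau\eta\Lambda D_{k+1}$. It gives

$$
|v_{k,i}-\tilde v_{k,i}|\le\sum_jN_{ij}\,s_{k,j}|v_{k,j}|,\qquad s_{k,j}=\min\Big\{1,\ \frac{T\log K}{r_0}\,r_{k+1,j}\Big\}.
$$

Recall that $2\eta v_{k,j}^2=(r_{k,j}-r_{k+1,j})/r_{k+1,j}$ and $r_{k,j}\le(1+\eta L)r_{k+1,j}$. Using also $s_{k,j}^2\le s_{k,j}$, we find

$$
\sum_k2\eta s_{k,j}^2v_{k,j}^2\le(1+\eta L)\int_0^{r_0}\min\Big\{\frac1r,\frac{T\log K}{r_0}\Big\}dr=(1+\eta L)\log(eT\log K).
$$

Minkowski's inequality and (A.4) now give

$$
\sqrt{\ell_i(m)}\le1+\nu\sqrt{(1+\omega)\log(eK^\delta\log K)} .
$$

Since $\nu^2\delta<\alpha$, the right side is at most $\sqrt{\alpha\log K}$ for large $K$ and small $\omega$. This proves (A.2).

**Step 4: the rate.** For $k<k_0$, we have $r_{k,i}\ge r_0/2$ and $g_k\le\sqrt\omega\,r_0$. For $k_0\le k<K$, we have $r_{k,i}\ge r_0K^{-\alpha}/2$ and $g_k\le\omega r_0K^{-\alpha}$. In both cases $r_{k,i}\ge\nu g_k$.

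Let $\varrho$ be the spectral radius of $|B|$. By the Perron–Frobenius theorem, $(1+\varrho)/(1-\varrho)$ is an eigenvalue of $N$, so $1/(1-\varrho)\le\nu$. The symmetric matrix $\Lambda^{-1/2}A\Lambda^{-1/2}-I$ is similar to $B$, and thus has norm at most $\varrho$. Hence $\Lambda\preceq\nu A$.

The Cauchy–Schwarz inequality gives $v_{k,i}^2\le A_{ii}f_k/(2g_k^2)$. Consequently,

$$
\sum_i\frac{(v_{k,i}x_{k,i})^2}{r_{k,i}}\le\frac1{\nu g_k}\cdot\frac{f_k}{2g_k^2}\cdot2\nu f_k\le\frac{f_k}{g_k}=\langle v_k,x_k\rangle .
$$

By (2.2), $\sum_{k<K}f_k/g_k\le V_0\le\frac32K\sigma$. Some $k<K$ thus has $f_k/\sqrt{f_k+\sigma^2}\le\frac32\sigma$, which means $f_k\le3\sigma^2$. ∎

### A.3. Proof of Theorem 3.5

We control $z_k$ in a maximum norm adapted to the columns of $I+B$. The idea is borrowed from the theory of obliquely reflected processes [13]. Put $G=\sqrt{L/2}$, $\sigma=\sqrt c$, and

$$
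u_k=(I+B)^{-1}v_k=\frac{\Lambda x_k}{2g_k},\qquad w_k=(I+B)^{-1}z_k .
$$

Each $u_{k,i}$ has the sign of $z_{k,i}$.

Write $(I+B)^{-1}=I+B'$. The Neumann series gives $|B'_{ij}|\le\beta'/n$, where $\beta'=\beta/(1-\beta)\le1/9$. Since $\|v_k\|\le G$, it follows that

$$
\|u_k\|_\infty\le\tfrac{10}9G,\qquad v_{k,i}^2\le2u_{k,i}^2+\frac{2\beta'^2}n\|v_k\|^2. \tag{A.5}
$$

Define

$$
m_0=\frac5{4\Gamma G},\qquad m_{k+1}=m_k\Big(1+\frac{3\beta}{2n}\,2\eta\|v_k\|^2\Big).
$$

Then $\|w_0\|_\infty\le m_0$ and $2\eta\|u_k\|_\infty\le\frac89m_0$. We show by induction that

$$
\|w_k\|_\infty\le m_k\le\frac5{16G}\qquad(k\le K). \tag{A.6}
$$

Note that (A.6) implies $\|z_k\|_\infty\le(1+\beta)m_k\le2/(5G)$. Assume (A.6) up to some index $k<K$.

**The first inequality.** Dropping the index $k$, we obtain from (2.3)

$$
w_i^+=w_i-2\eta u_i+2\eta v_i^2z_i+2\eta\big(B'(v\odot v\odot z)\big)_i .
$$

Since $0\le2u_iz_i\le1$, the part of $v_i^2$ bounded by $2u_i^2$ in (A.5) can be absorbed into the term $-2\eta u_i$. Thus, for some $\vartheta\in[0,1]$,

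$$
|w_i^+|\le|w_i-2\eta\vartheta u_i|+\frac{2\beta'^2+\beta'}n\,2\eta\|v\|^2\|z\|_\infty .
$$

If $|w_i|>\beta m_k$, then $z_i=w_i+(Bw)_i$ has the sign of $w_i$, and so does $u_i$. The first term is then at most $m_k$. If $|w_i|\le\beta m_k$, it is at most $\beta m_k+\frac89m_0\le m_k$. Since $(1+\beta)(2\beta'^2+\beta')\le\frac32\beta$, we get $\|w_{k+1}\|_\infty\le m_{k+1}$.

**The second inequality.** Let $\Sigma=\sum_{j\le k}2\eta\|v_j\|^2$. Each term $2\eta v_{j,i}^2$ is at most $\eta L\le1/4$, and $t\le\frac98\log(1+t)$ on $[0,1/4]$. For each $i$, divide the steps $j\le k$ into three groups.

- Steps with $r_{j+1,i}\ge r_0K^{-2}$ contribute at most $\frac94\log K$ in total.
- At most one step crosses this level. It contributes at most $1/4$.
- At the remaining steps, $|u_{j,i}|\le Lr_{j,i}|z_{j,i}|/(2\sigma)\le G/(5K)$. By (A.5), each contributes at most $\frac1{50K^2}+\frac2{81n}\,2\eta\|v_j\|^2$.

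Hence $\Sigma\le n(\frac94\log K+0.26)+\frac2{81}\Sigma$, which gives $\Sigma\le3n\log K$ for $K\ge2$. Therefore $m_{k+1}\le m_0K^{9\beta/2}\le5/(16G)$, and (A.6) is proved.

**The rate.** The hypothesis on $A$ gives $\sum_{i\ne j}|A_{ij}x_ix_j|\le\beta\langle\Lambda x,x\rangle$ for every $x$. Together with $|v_{k,i}z_{k,i}|\le2/5$, this yields

$$
\sum_i\frac{(v_{k,i}x_{k,i})^2}{r_{k,i}}\le\frac25\sum_i|v_{k,i}x_{k,i}|\le\frac25\cdot\frac{1+\beta}{1-\beta}\langle v_k,x_k\rangle\le\frac{f_k}{g_k}.
$$

By (2.2), $\sum_{k<K}f_k/g_k\le V_0\le(n+1)r_0=K\sigma$. Some $k<K$ therefore has $f_k\le2\sigma^2$, which is the stated bound. ∎

### A.4. Proofs of Theorem 5.1 and Proposition 5.2

*Proof of Theorem 5.1.* We take $a\le1/10$. Write $s=(\theta_1+\theta_2)/2$ and $d=(\theta_1-\theta_2)/2$, so that $s_0=d_0=1$. The Hessian has eigenvalues $\lambda$ and $\mu$.

(i) We have $\lambda\le r_0^2\le1$, so $V_0=2/r_0+2r_0\le5$. Apply Theorem 3.1.

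(ii) Global AEGD satisfies $r_{k+1}-r_k=\langle v_k,\theta_{k+1}-\theta_k\rangle$. Since $g$ is convex and $r_0=g_0$, this implies $r_k\le g_k$. The effective steps are therefore at most $1$. For $k\le K$ we get $d_k\ge1-k\mu\ge1/2$, and so $f_k\ge\mu/4$.

(iii) First set $\mu=c=0$, and mark this orbit by bars. Then $\bar d_k=1$, and

$$
\bar r_{k,i}=\sqrt\lambda\,q^{-k},\qquad\bar s_{k+1}=\bar s_k-\operatorname{sign}(\bar s_k)\,\lambda q^{-k-1}.
$$

The equation for $q$ gives $\bar s_1=2/q-1$ and $\bar s_k=(-1/q)^{k-2}(q-1)/2$ for $k\ge2$. In particular, $|\bar s_k|\ge q^{-k}/4$ for all $k$.

Return to the actual orbit, and put $\varepsilon_k=\mu q^{2k}$. Suppose that $\varepsilon_k\le1$ and that, for all $j\le k$,

$$
|s_j-\bar s_j|\le q^{-j}/8,\qquad|d_j-1|\le1/4. \tag{A.7}
$$

With absolute implied constants, we then have

$$
g_j=\sqrt\lambda\,|s_j|\,(1+O(\varepsilon_j)),\qquad v_{j,i}=\bar v_{j,i}+O(\varepsilon_j).
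$$

Since $r_0=\sqrt\lambda\,(1+O(\mu))$ and the $\varepsilon_j$ grow geometrically, $r_{j+1,i}=\bar r_{j+1,i}(1+O(\varepsilon_j))$. The $j$-th increments of the two orbits thus differ by $O(\mu q^j)$. Summing,

$$
\|\theta_{k+1}-\bar\theta_{k+1}\|=O(\varepsilon_kq^{-k}).
$$

So there is an absolute $\varepsilon_*\in(0,1]$ such that (A.7) passes to $k+1$ whenever $\varepsilon_k\le\varepsilon_*$.

Take $a\le\varepsilon_*$, and let $m$ be the first index with $\varepsilon_m>\varepsilon_*$. Then $d_k\ge3/4$ for $k\le m$, and $\|r_m\|^2\le C_1\mu$ with $C_1$ absolute. For $m\le k\le K$, identity (2.1) and the Cauchy–Schwarz inequality give

$$
\|\theta_k-\theta_m\|^2\le K\sum_{j\ge m}\|\theta_{j+1}-\theta_j\|^2\le K\|r_m\|^2\le C_1a .
$$

If also $a\le1/(16C_1)$, then $d_k\ge1/2$ and $f_k\ge\mu/4$ for all $k\le K$. ∎

*Proof of Proposition 5.2.* Let $\varepsilon=1/(100K)$. Define $f$ by $f(0)=0$ and

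$$
f'(\theta)=\min\{\theta,\varepsilon\}+\max\{\theta-\tfrac12,\,0\}.
$$

This function is convex and $1$-smooth, and $f(\theta)\ge1/(2000K)$ whenever $|\theta|\ge1/10$. The steps $t_k$ are nonincreasing.

If $\gamma\le1/2$, take $\theta_0=1$. Then $t_k\le1$, and induction gives $\theta_k\ge\frac12-k\varepsilon$ for $k\le K$.

If $\gamma>1/2$, take $\theta_0=1/8$. Then $\theta_1=\frac18-\gamma<-\frac38$ and $t_1\le\gamma/|\theta_1|\le\frac43$. Moreover,

$$
\theta_2=\theta_1+\frac{\gamma|\theta_1|}{\sqrt{\varepsilon^2+\theta_1^2}}\in\Big[\frac18-\frac43\varepsilon,\ \frac18\Big].
$$

Each later step up to time $K$ has length at most $\frac43\varepsilon$. In both cases, $|\theta_k|\ge1/10$ for all $k\le K$. ∎
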